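# The Value of Shared Signs in Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning improves prediction by letting related tasks share structure. One of the weakest forms of sharing asks only that each feature have the same sign in all tasks. It raises three questions: 1) how much the signs can help, 2) how many tasks are needed to exploit them, and 3) what happens when tasks disagree. This paper answers them for regression with Gaussian noise and an arbitrary fixed design with $d$ features. If an oracle that knows the signs has local minimax risk $k$ per task, then $T$ tasks that do not know them can attain risk of order $k+(k/T)\log(e+d/k)$, and this is optimal in the worst case. Thus signs are worth at most a logarithmic factor, and $O(\log d)$ tasks recover their value, although the sign vector has $d$ bits. The reason is a counting theorem: on any design, few sign vectors make regression easy. We also treat task-specific designs, sign violations and monotone nonlinear models, and show that sign constraints and sparsity reduce to each other.

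## 1 Introduction

Related prediction problems often agree on the direction of an effect and disagree on its size. A higher price lowers demand in every store, but by very different amounts. Torres et al. [1] turned this observation into sign-regularized multi-task learning (SRML), which couples tasks through the signs of their weights alone. They report empirical gains. However, as they note, their generalization bound does not depend on how strongly the signs are coupled, so it cannot explain these gains.

Sharp rates are known when tasks share a support [2], a subspace [3], or most of their coefficient values [4]. Much less is known for signs. When the signs are given, sign-constrained least squares can reduce the dependence on dimension from $d$ to $\log d$, provided the signed features are suitably positively correlated [5, 6]. Methods that learn signs include the cooperative Lasso [7], univariate guidance [8] and pooled sign tests [9]. Their guarantees assume conditions on the design or keep the dimension fixed. For arbitrary designs, near-optimal estimators are known for $\ell_q$ balls [10], and optimal ones for a known convex set [11]. Aggregating the latter over all $2^d$ sign vectors adds $d/T$ to the oracle's risk. To our knowledge this is the best previous guarantee valid for every design. It leaves open that signs could be worth a factor of nearly $d$, and that nearly $d$ tasks could be needed.

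Three obstacles stand in the way of a sharp answer. **1) The benefit depends on the design.** Some sign vectors remove almost all degrees of freedom, while a typical one removes about half. **2) The signs need not be identifiable.** Weights may be tiny and features nearly collinear, so one cannot first estimate the signs. **3) The oracle may use any method.** A limit on the value of signs must hold against every estimator that knows them.

The contributions of this paper are as follows.

- **A counting theorem.** On every design, at most $(ed/k)^{2k}$ sign-constrained models have metric entropy at most $k$, for $1\le k\le d$.
- **The price of unknown signs.** One estimator is within a factor $O(1+\log(e+d/k)/T)$ of every sign-aware estimator, in a local minimax sense. A lower bound matches this factor. Against sign-constrained least squares, the factor is $1+o(1)$ once $T\gg\log d$.
- **Adaptation to disagreement.** A variant adapts to sign violations, outlier tasks and unknown groups of tasks.
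- **An equivalence with sparsity.** A signal that is easy to estimate with known signs is approximately sparse. Conversely, every sparse regression problem embeds in one that is easy with known signs.

## 2 Sign-sharing Multi-task Regression

Task $t\in\{1,\dots,T\}$ has a nonzero design $X_t\in\mathbb R^{m_t\times d}$ with columns $x_{t,j}$, and a response $Y_t=\mu_t+g_t$. The $g_t$ are independent standard Gaussian vectors, so the noise level is known and normalized. The risk of an estimator is
$$\mathrm{Risk}=\frac1T\sum_t\mathbb E\|\hat\mu_t-\mu_t\|^2 .$$

Throughout, $C,c>0$ are universal constants, $B(\theta,r)$ is a closed Euclidean ball, $P_K$ is Euclidean projection onto $K$, and a bar denotes an average over tasks. Put
$$\ell(k)=k\log(e+d/k),\qquad \ell(0)=0 .$$

**Definition 1 (Patterns and cones).** For a *pattern* $p\in\{+,-,*\}^d$, let
$$K_{t,p}=\{X_tw:\ w_j\ge0\text{ if }p_j=+,\ \ w_j\le0\text{ if }p_j=-\}.$$
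The tasks *share the signs* $s\in\{+,-\}^d$ if $\mu_t\in K_{t,s}$ for all $t$. The *reduced pattern* $\mathrm{red}_t(s)$ replaces $s_j$ by $*$ whenever both $x_{t,j}$ and $-x_{t,j}$ lie in $K_{t,s}$.

Reduction does not change the cone. Coordinate $j$ becomes a star exactly when $X_tw=0$ for some $w$ with signs $s$ and $w_j\ne0$. We omit $t$ when there is only one design.

With squared loss, a regularizer $\Omega$ and slack parameter $c_{\rm sl}$, the SRML objective of [1] is
$$\sum_t\|Y_t-X_tw_t\|^2+\lambda\Omega(w)+c_{\rm sl}\sum_{t<T}\sum_j\max(0,-w_{t,j}w_{t+1,j}).\tag{1}$$

Our benchmark is the best performance possible near a given signal when the constraint is known.

**Definition 2 (Oracle risk).** For a closed convex set $F$ and $\theta\in F$, let
$$M_F(\theta,\rho)=\inf_{\hat\mu}\ \sup_{\mu\in F\cap B(\theta,\rho)}\mathbb E\|\hat\mu(\mu+g)-\mu\|^2,\qquad R_F(\theta)=\sup\{\rho^2:M_F(\theta,\rho)\ge c_0\rho^2\},$$
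where $c_0=1/4000$.

Thus $R_F(\theta)$ is the largest squared radius at which no estimator does much better than guessing $\theta$. It is a pointwise version of the critical radius of Le Cam and Birgé [12, 11].

Given $\theta_t\in K_{t,s}$, write $R_t=R_{K_{t,s}}(\theta_t)$ and $\mathcal U=\prod_t\big(K_{t,s}\cap B(\theta_t,\sqrt{R_t})\big)$. Since $M_F$ is nondecreasing in $\rho$, the $t$-th factor has minimax risk at least $c_0R_t$. A product of least favorable priors then gives
$$\sup_{\mu\in\mathcal U}\mathrm{Risk}\ \ge\ c_0\bar R\tag{2}$$
for **every** estimator, even one that knows $s$ and all $\theta_t$ and uses the data of all tasks.

A second benchmark is the risk of sign-constrained least squares, $S_K(\theta)=\mathbb E\|P_K(\theta+g)-\theta\|^2$.

## 3 Estimation Method

Objective (1) treats all shared sign vectors alike. Our method favors those whose cones are small.

**Definition 3 (Size of a cone).** The size $\kappa(K)$ is the base-2 logarithm of the least number of balls of radius $1/4$ that cover $K\cap B(0,1)$.

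For each task, list its distinct reduced patterns in order of nondecreasing size. Give the $i$-th the weight $\pi_t=1/(i(i+1))$, and give all other patterns weight zero. The *shared prior* assigns the tuple $(p,\dots,p)$ the weight $T^{-1}\sum_t\pi_t(p)$.

The estimator splits the responses into two independent noisy copies. It fits each candidate pattern on the first copy, task by task, and averages the fits with exponential weights computed on the second. The fit is either least squares or a *net learner* that attains the oracle risk on a known convex set. Appendix A gives the details, together with a *slack prior* that allows patterns to differ between tasks.

## 4 Theoretical Analysis

### 4.1 Counting Bound

**Theorem 1 (Few small cones).** For every matrix with $d$ columns and every $k\ge0$, the number of reduced patterns $p$ with $\kappa(K_p)\le k$ is at most
$$\Big(\sum_{i\le k}\binom di\Big)^2\le e^{4\ell(k)}.$$

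*Proof.* See Appendix B.1.

So a useful sign vector always has a short description. This is special to signs. For example, the $m!$ cones of sequences in $\mathbb R^m$ that are monotone in some order all have size $O(\log m)$, by [13] and Sudakov's inequality. For independent columns, a related count for the statistical dimension can be derived from the Klivans–Swartz formula [14]. We use metric entropy because it limits every estimator.

### 4.2 Prediction Error Bound

**Assumption 1.** The reduced pattern $\mathrm{red}_t(s)$ is the same for all $t$.

This holds for every $s$ if the designs have the same null space, and in particular for any common design or any designs of rank $d$. It also holds if no $X_t$ annihilates a nonzero vector with signs $s$, which allows different designs with $m_t\ll d$. Without some such condition, tasks could use disjoint features and have nothing to share.

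**Theorem 2 (Price of unknown signs).** Run Algorithm 1 with the net learner, the shared prior and $\alpha=1$. For all means $\mu_t$, every $s$ satisfying Assumption 1, and all $\theta_t\in K_{t,s}$,
$$\mathrm{Risk}\le \frac CT\sum_t\|\mu_t-\theta_t\|^2+C\bar R\left(1+\frac{\log(e+d/\bar R)}{T}\right).$$

*Proof.* See Appendix B.2.

On $\mathcal U$ the first term is at most $C\bar R$. Comparison with (2) has three consequences. 1) Taking $T=1$, a learner that sees one task and no signs is within $O(\log(e+d/\bar R))$ of every sign-aware method. 2) With $T\ge\log(e+d/\bar R)$ tasks, the gap is a constant. 3) If $\bar R$ is proportional to $d$, signs are worth only a constant factor.

The theorem also has a global minimax form and a nonlinear form.

**Corollary 1 (Minimax form).** Let the tasks have a common design, let $r\ge1$, and let $M=M_{K_s}(0,r)$ be the minimax risk with known signs $s$. Whenever all $\mu_t\in K_s\cap B(0,r)$, the same estimator, which knows neither $s$ nor $r$, has $\mathrm{Risk}\le C(M+\ell(M)/T)$.

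**Corollary 2 (Nonlinear models).** Let $F_{t,s}$ be nonempty closed convex sets with $F_{t,s}+K_{t,s}\subseteq F_{t,s}$. For patterns without stars, run the net learner on $F_{t,s}$ instead of $K_{t,s}$. Then Theorem 2 holds with $\theta_t\in F_{t,s}$ and $R_t=R_{F_{t,s}}(\theta_t)$, for every $s$ whose reduced patterns have no stars.

For example, $F_{t,s}$ may consist of the fitted values of all functions that are monotone in direction $s_j$ in each feature $j$. Both corollaries are proved in Appendix B.2.

Against least squares, the leading constant is one.

**Theorem 3 (Leading constant one).** Let $\epsilon=\sqrt{\log(e+d)/T}$. Run Algorithm 1 with least squares, the shared prior and $\alpha^2=\epsilon$. If the tasks share signs $s$ satisfying Assumption 1, then
$$\mathrm{Risk}\le\big(1+C\epsilon+C\epsilon^2\big)\,\frac1T\sum_tS_{K_{t,s}}(\mu_t).$$

*Proof.* See Appendix B.3.

The next theorem needs neither Assumption 1 nor exact sharing.

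**Theorem 4 (Slack).** Run Algorithm 1 with the net learner, the slack prior and $\alpha=1$. Take any patterns $p_t$, any $\theta_t\in K_{t,p_t}$, and any rooted forest on the tasks in which each root carries a reduced pattern of its own design. Put $R_t=R_{K_{t,p_t}}(\theta_t)$. For a non-root $t$ with parent $a(t)$, let $h_t$ be the Hamming distance between $p_t$ and $p_{a(t)}$. Then
$$\mathrm{Risk}\le \frac CT\Big[\sum_t\big(\|\mu_t-\theta_t\|^2+R_t\big)+\sum_{\text{roots}}\ell(R_t)+\sum_{\text{non-roots}}\big(\ell(h_t)+\log|t-a(t)|\big)\Big].$$

*Proof.* See Appendix B.2.

The estimator is not told the forest. 1) The path $1,\dots,T$ corresponds to the slack in (1), and $h$ sign changes between neighbors cost $\ell(h)$. 2) An outlier task can be its own root. 3) Each group of agreeing tasks pays for its signs once.

### 4.3 Optimality Analysis

**Theorem 5 (Lower bound).** For all integers $k\ge1$, $d\ge2k$ and $T\ge1$, there are a common design and a family of sign-sharing instances with these properties.

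1. Every task in every instance has $R_{K_s}(\mu_t)\le Ck$ and $S_{K_s}(\mu_t)\le5k$.
2. Every estimator has $\mathrm{Risk}\ge c(k+\ell(k)/T)$ on some instance.
3. Every estimator that treats the tasks separately has $\mathrm{Risk}\ge c\,\ell(k)$ on some instance.

*Proof.* See Appendix B.5.

Together, Theorems 2 and 5 give, for $C\le k\le d$,
$$\sup_X\ \inf_{\hat\mu}\ \sup_{\text{shared signs},\ \bar R\le k}\mathrm{Risk}\ \asymp\ k+\frac kT\log\Big(e+\frac dk\Big),$$
where $X$ ranges over common designs with $d$ columns and $\bar R$ is evaluated at the true means. On the family in Theorem 5, joint learning improves on separate learning by a factor of order $\min\{T,\log(e+d/k)\}$.

The sign penalty in (1) does not attain this rate by itself, even at a global optimum.

**Proposition 1.** Suppose that every $X_t$ has rank $d$, that $\mu_t$ lies in its range, and that $T^{-1}\sum_t\|\mu_t\|^2\le d/100$. For $\lambda=0$, any $c_{\rm sl}\ge0$ and any $T$, a global minimizer of (1) has $\mathrm{Risk}\ge d/30$.

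*Proof.* See Appendix B.6.

For example, take $X_{ij}=\mathbf 1\{i\ge j\}$, nonnegative weights, and $\|\mu_t\|^2\le\log d$ with $d$ large. The cone consists of monotone sequences, so $S_K(\mu_t)=O(\log d)$ [13]. Theorem 3 attains this order with $\log d$ tasks. The minimizer of (1) has risk of order $d$ for every $T$, because it can fit noise with a large cone.

### 4.4 Signs and Sparsity

**Theorem 6 (Easy signals are sparse).** Take any design $X$, any $\theta=Xw$ and any $k\ge1$. Let $K$ be the cone generated by the vectors $w_jx_j$. There is a universal $c_1>0$ such that, if
$$M_K\big(\theta,5\sqrt{\ell(k)}\big)<c_1k,$$
then $\|Xv-\theta\|^2\le5\ell(k)$ for some $v$ with at most $6k$ nonzero entries.

*Proof.* See Appendix B.4.

Penalized best subset selection has risk at most $C\min_v\{\|Xv-\mu\|^2+\ell(\|v\|_0)+1\}$ on every design [15]. Hence, if any estimator that knows the signs *and the support* has maximal risk below $c_1k$ on this neighborhood, best subset selection has risk $O(\ell(k))$ there. Global links between sparse approximation and entropy are known for convex hulls [16]. Theorem 6 is local and has no norm constraint.

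**Theorem 7 (Sparse problems are sign problems).** For every $Z\in\mathbb R^{m\times n}$ and integer $1\le k\le n$, there is an explicit $X\in\mathbb R^{(2k+1+m)\times2n}$ with the following property. For each set $I$ of $k$ indices and each choice of signs on $I$, there is $s$ such that every $w$ supported in $I$ with those signs satisfies
$$\theta=(0,Zw)\in K_s,\qquad R_{K_s}(\theta)\le Ck,\qquad S_{K_s}(\theta)\le5k .$$

*Proof.* See Appendix B.5.

### 4.5 Time Complexity Analysis

Algorithm 1 is not a polynomial-time algorithm. Theorem 7 shows what making it one would entail.

**Corollary 3.** If the guarantee of Theorem 2 for $T$ tasks is attainable in polynomial time, then $k$-sparse regression on every design with $n$ columns admits risk $O(Tk+k\log(e+n/k))$ in time polynomial in the input size and $T$.

*Proof.* See Appendix B.5.

We know of no such algorithm for polylogarithmic $T$. Among methods with $k$-sparse output, there are complexity-theoretic lower bounds for this problem [17]. With known signs, the same instances are solved by a convex program.

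## 5 Conclusions

In regression, shared signs are worth at most a logarithmic factor, and logarithmically many tasks collect all of it. Both statements are sharp, and both follow from the scarcity of small sign cones. The results concern fixed designs and Gaussian noise of known level, and the constants are not optimized. Out-of-sample versions, and efficient algorithms that use polynomially many tasks, remain open.

# Supplementary Materials

## A Estimation Method

Noise splitting [18] and exponential weighting [19, 20] are standard. The new ingredient is the prior.

**Algorithm 1.** The inputs are a learner, a number $\alpha>0$, and a prior $\pi$ of total weight at most one on tuples $\mathbf p=(p_1,\dots,p_T)$.

1. Draw an independent standard Gaussian $\xi$. Set $Y'=Y+\alpha\xi$ and $Y''=Y-\xi/\alpha$.
2. For each $\mathbf p$, form $f_{\mathbf p}$ by running the learner on $(K_{t,p_t},Y'_t)$ for every $t$. Give it weight $\pi(\mathbf p)/2$. Add the candidate $f=0$ with weight $1/2$.
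3. Multiply the weight of each candidate $f$ by $\exp\big(-\|Y''-f\|^2/(4+4\alpha^{-2})\big)$. Output the weighted average.

**Net learner.** Given a closed convex set $F$, fix for each integer $j\ge0$ a maximal subset $\mathcal A_j\subseteq F$ with pairwise distances at least $2^j$. Given data $y$ and $v\in\mathcal A_0$, let $q_j(v)$ be the point of $\mathcal A_j\cap B(v,11\cdot2^j)$ nearest to $y$. Call $v$ *stable at scale $j$* if $\|q_j(v)-v\|\le3\cdot2^j$. Let $j(v)$ be the least $j$ such that $v$ is stable at all scales $i\ge j$, or $\infty$ if there is none. Output a $v$ that minimizes $j(v)$. Ties are broken by fixed enumerations. This is a variant of the estimators in [11, 12].

**Slack prior.** A *plan* makes one of two choices for each task $t$.

- The task is a root with reduced pattern $p$. This has weight $\pi_t(p)/2$.
- The task copies the pattern of a parent $a\neq t$ and overwrites a specified set of $h$ coordinates with specified symbols. With $i=|t-a|$, this has weight $\big[4i(i+1)\,2^{h+1}3^h\binom dh\big]^{-1}$.

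The weights for each task sum to at most one. A plan has the product of these weights, and plans with cycles are discarded. Then $\pi(\mathbf p)$ is the total weight of the plans that produce $\mathbf p$.

## B Theoretical Analysis

The function $\ell$ is increasing and concave. It satisfies $\ell(k)\ge k$, $\ell(ak)\le a\ell(k)$ for $a\ge1$, and $\log\sum_{i\le k}\binom di\le2\ell(k)$. We use the following standard facts. In (F1) the noise is standard Gaussian.

**(F1) Fano and Le Cam [21].** Suppose $N$ means lie in a ball of radius $\rho$, have pairwise distances at least $\Delta$, and satisfy $\log N\ge\rho^2+2\log2$. Then every estimator has average squared error at least $\Delta^2/8$ over them. For two means at distance 1, the average squared error is at least $0.07$.

**(F2) Exponential weights [20].** Let $y\sim N(\mu,\tau^2I)$. Take finitely many fixed vectors $f_i$ with weights $\pi_i$ summing to at most one. Their average with weights proportional to $\pi_ie^{-\|y-f_i\|^2/(4\tau^2)}$ has risk at most $\min_i\{\|f_i-\mu\|^2+4\tau^2\log(1/\pi_i)\}$.

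**(F3) Sauer–Shelah [22].** A subset of $\{+,-\}^d$ that shatters no set of more than $k$ coordinates has at most $\sum_{i\le k}\binom di$ elements.

**(F4) Sudakov [22].** If $N$ points $v_i$ have pairwise distances at least $\Delta$, then $\mathbb E\max_i\langle g,v_i\rangle\ge c\Delta\sqrt{\log N}$.

**(F5) Šidák [23].** A centered Gaussian vector $\chi$ satisfies $\mathbb P(\|\chi\|_\infty\le1)\ge\prod_j\mathbb P(|\chi_j|\le1)$.

### B.1 Theorem 1 Proof

Consider $s$ with $\kappa(K_s)\le k$. Let $J$ be its set of stars and $H=\mathrm{span}\{x_j:j\in J\}$. Then $H\subseteq K_s$, and hence $J=\{j:x_j\in H\}$. At most $2^k$ balls of radius $1/4$ cover the unit ball of $H$, so comparing volumes gives $\dim H\le k$. Thus $J$ is determined by at most $k$ columns spanning $H$, and there are at most $\sum_{i\le k}\binom di$ possibilities for $J$.

Fix $J$, and let $z_j=P_{H^\perp}x_j$. Let $\mathcal S$ be the family of sign vectors with star set $J$ and size at most $k$. For $s\in\mathcal S$ we have $s_jz_j\in K_s$, because $H\subseteq K_s$. Suppose that $\mathcal S$ shatters a set $I$ disjoint from $J$.

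The vectors $(z_j)_{j\in I}$ are linearly independent. Otherwise $\sum_{j\in I}a_jz_j=0$ with some $a_i\ne0$. Choose $s\in\mathcal S$ with $s_ja_j\ge0$ on $I$. Then both $a_iz_i$ and $-a_iz_i=\sum_{j\ne i}a_jz_j$ lie in $K_s$. Therefore $\pm x_i\in K_s$, contradicting $i\notin J$.

The $2^{|I|}$ cones generated by the signed families $(\pm z_j)_{j\in I}$ cover their span, which has dimension $|I|$. By shattering, each lies in some $K_s$ with $s\in\mathcal S$. So at most $2^{|I|+k}$ balls of radius $1/4$ cover the unit ball of this span. Comparing volumes gives $4^{|I|}\le2^{|I|+k}$, that is, $|I|\le k$.

By (F3), $\mathcal S$ has at most $\sum_{i\le k}\binom di$ restrictions to the complement of $J$. Multiplying the two counts proves the theorem. ∎

In particular, a reduced pattern of size $\kappa$ has position at most $e^{4\ell(\kappa)}$ in its list. Hence
$$\log\frac1{\pi_t(p)}\le8\,\ell\big(\kappa(K_{t,p})\big)+1 .\tag{3}$$

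### B.2 Theorems 2 and 4, Corollaries 1 and 2 Proofs

In the next two lemmas, $F$ is closed and convex, $K\neq\{0\}$ is a closed convex cone with $F+K\subseteq F$, $\theta\in F$, and $R=R_F(\theta)$. The main case is $F=K$.

**Lemma 1.** We have $1\le R<\infty$ and $\kappa(K)\le5R$. If $r^2>R$, every subset of $F\cap B(\theta,r)$ with pairwise distances at least $r/21$ has at most $e^{3R}$ points.

*Proof.* $M_F$ is at most the ambient dimension, so $R<\infty$. Applying (F1) to $\theta$ and $\theta+v$, for a unit vector $v\in K$, gives $R\ge1$.

Take $N$ points as in the statement, and take $\rho$ with $R<\rho^2\le r^2$. Shrink the points toward $\theta$ by the factor $\rho/r$. They remain in $F$. If $\log N\ge\rho^2+2\log2$, then (F1) gives $M_F(\theta,\rho)\ge\rho^2/(8\cdot21^2)\ge c_0\rho^2$, contradicting the definition of $R$. Letting $\rho^2\downarrow R$ yields $\log N\le R+2\log2\le3R$.

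Finally, a maximal $1/4$-separated subset of $K\cap B(0,1)$ has at least $2^{\kappa(K)}$ points. Mapping it by $v\mapsto\theta+rv$ gives $2^{\kappa(K)}\le e^{3R}$. ∎

**Lemma 2.** For any $\mu$ and $y\sim N(\mu,2I)$, the net learner's output $\hat v$ satisfies $\mathbb E\|\hat v-\mu\|^2\le C(\|\mu-\theta\|^2+R)$.

*Proof.* Choose $n_j\in\mathcal A_j$ within $2^j$ of $\theta$. Let $j_0$ be the least integer with $4^{j_0}\ge384R+16\|\mu-\theta\|^2$. For $j\ge j_0$, let $G_j$ be the event that every $q\in\mathcal A_j$ with $2\cdot2^j<\|q-\theta\|\le21\cdot2^j$ is strictly farther from $y$ than $n_j$ is.

For one such $q$, the inequality $\|y-q\|\le\|y-n_j\|$ implies
$$\Big\langle y-\mu,\frac{q-n_j}{\|q-n_j\|}\Big\rangle\ge\frac{\|q-\mu\|^2-\|n_j-\mu\|^2}{2\|q-n_j\|}\ge\frac{\|q-\mu\|-\|n_j-\mu\|}2\ge\frac{2^j}4 .$$
This has probability at most $e^{-4^j/64}$. By Lemma 1, $\mathbb P(G_j^c)\le e^{3R-4^j/64}\le e^{-4^j/128}$.

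Suppose that $G_j$ holds and $\|v-\theta\|\le10\cdot2^j$. Then $n_j\in B(v,11\cdot2^j)\subseteq B(\theta,21\cdot2^j)$, so $\|q_j(v)-\theta\|\le2\cdot2^j$. Consequently $n_0$ is stable at scale $j$, while every $v$ with $5\cdot2^j<\|v-\theta\|\le10\cdot2^j$ is not.

If $G_i$ holds for all $i\ge j$, then $j(\hat v)\le j(n_0)\le j$. So $\hat v$ lies in none of these annuli for $i\ge j$, and $\|\hat v-\theta\|\le5\cdot2^j$. Therefore
$$\mathbb E\|\hat v-\theta\|^2\le25\cdot4^{j_0}+\sum_{j\ge j_0}25\cdot4^{j+1}\sum_{i\ge j}e^{-4^i/128}\le C4^{j_0}.$$
The triangle inequality finishes the proof. ∎

The copies $Y'$ and $Y''$ are independent, with noise variances $1+\alpha^2$ and $1+\alpha^{-2}$. Applying (F2) conditionally on $Y'$ gives, for every $\mathbf p$,
$$T\cdot\mathrm{Risk}\le\mathbb E\|f_{\mathbf p}-\mu\|^2+4(1+\alpha^{-2})\log\frac2{\pi(\mathbf p)} .\tag{4}$$

*Proof of Theorem 2 and Corollary 2.* Let $p$ be the common reduced pattern, $\mathbf p=(p,\dots,p)$, and $\kappa_t=\kappa(K_{t,s})$. Jensen's inequality, (3) and the concavity of $\ell$ give
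$$\log\frac1{\pi(\mathbf p)}\le\frac1T\sum_t\log\frac1{\pi_t(p)}\le8\ell(\bar\kappa)+1 .\tag{5}$$
By Lemma 1 this is at most $41\ell(\bar R)$. Lemma 2 bounds the first term of (4) by $C\sum_t(\|\mu_t-\theta_t\|^2+R_t)$. Both lemmas apply to $F_{t,s}$ as well as to $K_{t,s}$. ∎

*Proof of Theorem 4.* The forest defines a plan that produces $\mathbf p$. By (3) and Lemma 1, a root contributes at most $C\ell(R_t)$ to the negative logarithm of its weight. A non-root contributes at most $C(1+\ell(h_t)+\log|t-a(t)|)$. Apply (4), Lemma 2 and $R_t\ge1$. ∎

*Proof of Corollary 1.* By (F1), $M\ge0.07$. If $r^2<5M/c_0$, applying (F2) to the zero candidate gives $\mathrm{Risk}\le r^2+8\log2\le CM$.

Now let $r^2\ge5M/c_0$. Dilating a parameter set by $a\ge1$ multiplies its minimax risk by at most $a^2$, since one can divide the data by $a$ and add noise. So for $\theta\in K_s\cap B(0,r)$ and $\rho^2\ge5M/c_0$,
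$$M_{K_s}(\theta,\rho)\le M_{K_s}\big(0,2\max(\rho,r)\big)\le4M\max(1,\rho^2/r^2)<c_0\rho^2 .$$
Hence $R_{K_s}(\theta)\le5M/c_0$. Apply Theorem 2 with $\theta_t=\mu_t$. ∎

### B.3 Theorem 3 Proof

**Lemma 3.** If $D$ is closed and convex, $0\in D$ and $a\ge1$, then $\|P_{D/a}g\|\le\|P_Dg\|$ for every $g$.

*Proof.* Put $p=P_Dg$ and $q=P_{D/a}g$. The projection inequalities give $\langle g-p,aq-p\rangle\le0$ and $\langle g-q,p-aq\rangle\le0$. Their sum is $\langle q-p,aq-p\rangle\le0$. By Cauchy–Schwarz, $(a\|q\|-\|p\|)(\|q\|-\|p\|)\le0$, which forces $\|q\|\le\|p\|$. ∎

*Proof of Theorem 3.* Write $K=K_{t,s}$, $D=K-\mu_t$ and $S_t=S_K(\mu_t)$. The least squares error at noise level $a$ is $P_D(ag)=aP_{D/a}g$. By Lemma 3, the fit on $Y'_t$ has risk at most $(1+\epsilon)S_t$.

Since $D/a=K-\mu_t/a$, letting $a\to\infty$ in Lemma 3 gives $\mathbb E\|P_Kg\|^2\le S_t$. Now $\|P_Kg\|=\sup\{\langle g,v\rangle:v\in K\cap B(0,1)\}$. Thus $S_t\ge1/2$, and (F4) gives $\kappa(K)\le CS_t$. By (5), $\log(2/\pi(\mathbf p))\le C\bar S\log(e+d)$. Substituting in (4),
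$$\mathrm{Risk}\le(1+\epsilon)\bar S+C(1+\epsilon^{-1})\epsilon^2\bar S .\qquad∎$$

### B.4 Theorem 6 Proof

We remove coordinates by partial coloring, in the spirit of [24], and show that any obstruction gives a statistical lower bound.

Start from $v=w$. At each stage let $\theta'=Xv$ and $n=\|v\|_0$, and stop if $n\le6k$. Otherwise let $V$ be the matrix with the $n$ columns $v_jx_j$, $v_j\ne0$. Put $q=\lfloor n/4\rfloor\ge n/8$, and let $\sigma$ be the $q$-th largest singular value of $V$, taken to be zero if $V$ has rank below $q$. The updates below multiply coordinates by nonnegative numbers, so $\theta'+V\chi\in K$ for all $\chi\in[-1,1]^n$.

**Case 1: $n\sigma^2\le k$.** Consider the vectors $\chi$ that are orthogonal to the top $q$ right singular vectors and satisfy $\langle V\chi,\theta'-\theta\rangle=0$. They form a subspace of dimension at least $n-q-1\ge n/2$. An extreme point $\chi$ of its intersection with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. After negating $\chi$ if necessary, at least $n/4$ of them equal $-1$.

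Replace each $v_j$ by $(1+\chi_j)v_j$. The support shrinks to at most $3n/4$. By orthogonality, $\|\theta'-\theta\|^2$ grows by $\|V\chi\|^2\le n\sigma^2\le k$. This case occurs at most $5\log(e+d/k)$ times, so $\|\theta'-\theta\|^2\le5\ell(k)$ throughout.

**Case 2: $n\sigma^2>k$.** We show that this contradicts the hypothesis. Let $U$ be the span of the top $q$ left singular vectors, and let $z\sim N(0,(k/n)P_U)$. With $V^+$ the pseudoinverse, put
$$A=\{u\in U:\ \|V^+u\|_\infty\le1,\ \|u\|\le2\sqrt k\}.$$
Since $VV^+u=u$ on $U$, we have $\theta'+A\subseteq K\cap B(\theta,5\sqrt{\ell(k)})$.

Each coordinate of $V^+z$ has variance at most $k/(n\sigma^2)<1$. By (F5), $\mathbb P(\|V^+z\|_\infty\le1)\ge0.68^n\ge e^{-n/2}$. A Chernoff bound gives $\mathbb P(\|z\|^2>4k)\le2^{q/2}e^{-n}\le\frac12e^{-n/2}$. Hence $\mathbb P(z\in A)\ge e^{-n}$.

Put $\delta=e^{-24}$. For every center $b$,
$$\mathbb P\big(\|z-b\|\le\delta\sqrt k\big)\le e^n\,\mathbb E\,e^{-n\|z-b\|^2/(\delta^2k)}\le e^n(1+2/\delta^2)^{-q/2}\le e^{-2n}.$$
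So a maximal $\delta\sqrt k$-separated subset of $A$ has at least $e^n$ points. Since $n>6k\ge4k+2\log2$, (F1) gives $M_K(\theta,5\sqrt{\ell(k)})\ge\delta^2k/8$. This is a contradiction for $c_1=\delta^2/8$.

Thus only Case 1 occurs, and the final $v$ has the required properties. ∎

### B.5 Theorems 7 and 5, Corollary 3 Proofs

*Proof of Theorem 7.* We use the neighborliness of the moment curve, whose role in nonnegative sparse recovery is explained in [25]. Let $m'=2k+1+m$ and $\eta=1/(100m')$. Take an integer $\zeta\ge1$ bounding the norms of the columns $z_j$ of $Z$. Put $L=\zeta(n+1)^{2k}/\eta$ and $v_j=(1,j,\dots,j^{2k})$. The columns of $X$ are
$$a_j=(Lv_j,0),\qquad b_j=(Lv_j,z_j),\qquad j=1,\dots,n.$$
For $j\notin I$, give both columns the sign $+$. For $j\in I$, give $b_j$ the prescribed sign and $a_j$ the opposite one. Then $\theta=\sum_{j\in I}w_j(b_j-a_j)\in K_s$.

Let $E=\mathbb R^{2k+1}\times\mathrm{span}\{z_j:j\in I\}$. It contains $\theta$ and has dimension at most $4k$. Let $u$ be the coefficient vector of the polynomial $\prod_{i\in I}(x-i)^2$. Then $\|u\|\le(n+1)^{2k}$, and $\langle u,v_j\rangle$ is zero for $j\in I$ and at least 1 otherwise.

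Take $\mu=\sum_j(\alpha_ja_j+\beta_jb_j)\in K_s$, with $\alpha_j,\beta_j\ge0$ for $j\notin I$. Let $\mu^{(1)}$ be its first $2k+1$ coordinates. Since $\theta^{(1)}=0$,
$$\mathrm{dist}(\mu,E)\le\zeta\sum_{j\notin I}\beta_j\le\frac\zeta L\langle u,\mu^{(1)}\rangle\le\eta\|\mu-\theta\| .\tag{6}$$
Projecting the data onto $E$ therefore shows that $M_{K_s}(\theta,\rho)\le4k+\eta^2\rho^2$. As $\eta^2\le c_0/2$, we get $R_{K_s}(\theta)\le8k/c_0$.

The least squares error $\Delta$ satisfies $\|\Delta\|^2\le\langle g,\Delta\rangle$. By (6), $\|\Delta\|\le\|P_Eg\|+\eta\|g\|$. Hence $S_{K_s}(\theta)\le(2\sqrt k+\eta\sqrt{m'})^2\le5k$. ∎

*Proof of Theorem 5.* Apply Theorem 7 to $Z=I_n$ with $n=\lfloor d/2\rfloor$, adding a zero column if $d$ is odd. Take $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ indices. An instance chooses an index $i_b$ in each block $b$ and amplitudes $\gamma_{t,b}\ge0$, and sets $\mu_t=(0,\sum_b\gamma_{t,b}e_{i_b})$. Theorem 7 shows that the tasks share their signs and proves property 1.

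First fix the indices and draw the amplitudes independently and uniformly from $\{0,1\}$. By (F1), every estimator has Bayes risk at least $0.07k$. If $N<16$, then $\ell(k)\le Ck$ and the proof is complete.

For $N\ge16$, draw the indices independently and uniformly, and set all $\gamma_{t,b}^2=(\log N)/(2T)$. Across all tasks, block $b$ has $N$ possible means. They have squared norm $\frac12\log N$ and pairwise squared distance $\log N$. The remaining data are independent of this block. By (F1), each block contributes expected squared error at least $\frac18\log N$. So the Bayes risk is at least $k\log N/(8T)\ge c\,\ell(k)/T$. The larger of the two bounds gives property 2.

For property 3, use $\gamma_{t,b}^2=\frac12\log N$ and apply the same argument to each task alone. ∎

*Proof of Corollary 3.* The matrix $X$ of Theorem 7 has polynomial bit length. Given $y=Zw+g$, draw independent standard Gaussians $\xi_t$ and put $y_t=y/\sqrt T+\xi_t-\bar\xi$. These vectors are independent with law $N(Zw/\sqrt T,I)$. Prepend $2k+1$ coordinates of fresh noise to each and run the assumed estimator with design $X$. Return $\sqrt T$ times the average of the last $m$ coordinates of its outputs. By convexity and Theorem 7, the risk is at most $T\cdot\mathrm{Risk}\le C(Tk+\ell(k))$. ∎

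### B.6 Proposition 1 Proof

After projecting onto the column spaces, we may assume that each $X_t$ is square and invertible. We use a bijection known from linear complementarity [26].

Fix one design and a generic $g$. For $I\subseteq\{1,\dots,d\}$, let $P_I$ project onto the span of the columns in $I$. For $j\in I$, let $s_j(I)$ be the sign of the coefficient of $x_j$ in $P_Ig$. For $j\notin I$, let it be the sign of $-\langle x_j,g-P_Ig\rangle$. The optimality conditions give $P_{K_{s(I)}}g=P_Ig$. Different sets $I$ give different points $P_Ig$, so $I\mapsto s(I)$ is injective, and hence bijective. Therefore
$$2^{-d}\sum_s\mathbb E\,\mathrm{dist}(g,K_s)^2=2^{-d}\sum_I(d-|I|)=d/2 .$$

Now stack the tasks and put $D=\min_s\mathrm{dist}(g,\prod_tK_{t,s})$. A minimum is at most an average, so $\mathbb ED^2\le Td/2$. Weights with shared signs incur no penalty in (1). Hence a global minimizer satisfies $\|Y-\hat\mu\|\le\|\mu\|+D$, and so
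$$\|g\|\le\|\hat\mu-\mu\|+\|\mu\|+D .$$
Taking $L^2$ norms and dividing by $\sqrt T$ gives $\sqrt{\mathrm{Risk}}\ge(1-2^{-1/2}-0.1)\sqrt d$. Thus $\mathrm{Risk}\ge d/30$. ∎
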